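# How Well Can Preprocessing Delays Be Optimized? A Tight Approximation Threshold for Dissipative Systems with Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the sensors of a processing network should preprocess their data when the monitored state has dimension $n$. Ballotta, Schenato, and Carlone posed this problem, analyzed it for scalar systems, and proposed greedy methods for the multivariate case. We determine its approximability, up to a constant factor, for continuous-time dissipative linear systems with isotropic process noise. Sensors are heterogeneous and vector-valued, with noise intensity $b_i/\tau$ after preprocessing time $\tau$. Communication delays are constant or inversely proportional to $\tau$, and fusion delays are constant. We give two main results. First, an explicit design, computable in polynomial time, attains the minimum steady-state mean squared error within a factor $O(n^{1/3})$. Second, no polynomial-time algorithm improves this order unless P = NP. If each sensor may send a fixed number $K$ of successively refined reports per sample, which do not delay one another, the threshold becomes $\Theta(n^{1/(3K)})$. With $\lceil\log_2 n\rceil$ such reports, the error is within a constant factor of what any number of reports can achieve.

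## 1. Introduction

Robot teams, power grids, and environmental monitors increasingly rely on sensors that compute before they transmit. Longer computation yields a measurement that is more accurate but older. Ballotta et al. (2020a) formalized this trade-off through *processing networks* and asked for the preprocessing delays that minimize the steady-state estimation error. They answered the question for a scalar system observed by one sensor, or by identical sensors with a common delay.

A multivariate state adds a conflict. The same sensor may carry information on a direction that needs fresh data and on another that needs accurate data. Its best delay then depends on which of the two the other sensors serve. Can this conflict be resolved efficiently, and how much is lost by ignoring it?

Related work on processing networks approaches the multivariate problem numerically. Ballotta et al. (2020b) formulate it in discrete time with vector-valued sensors, and assess greedy algorithms by simulation. Ballotta et al. (2024) learn time-varying policies by reinforcement learning. To our knowledge, neither an approximation guarantee nor a hardness result is available for the choice of the delays.

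Related work in control shows that budgeted sensor selection for Kalman filtering is NP-hard (Zhang et al., 2017), and has no constant-factor approximation unless P = NP (Ye et al., 2021). Our problem has no budget and all sensors are active, so its difficulty comes from latency alone. Gatsis et al. (2018) trade latency against reliability through the code length. The benefit of combining fast, coarse components with slow, accurate ones appears in sensorimotor control (Nakahira et al., 2021) and in edge–cloud perception (Ganguli et al., 2026). We quantify this benefit for estimation, as a function of the state dimension and the number of layers.

We make the following contributions. They assume a dissipative system with isotropic process noise, nonincreasing communication delays, constant fusion delays, and sensor precision that grows no faster than $\tau^\gamma$ (Section 2). Let

$$\alpha\doteq\frac{\gamma}{\gamma+2},$$

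so that $\alpha=1/3$ for the noise model $b/\tau$.

First, we give a design with $K$ non-interfering reports per sample whose error is within $O(n^{\alpha/K})$ of a lower bound valid for any number of reports (Section 3). The original problem is the case $K=1$. The proof rests on a dimension-free comparison between the eigenvalues of two Kalman error covariances.

Second, for fixed $K$ and rational $\gamma$, we prove that improving this order is NP-hard, already for random walks observed by vector-valued sensors (Section 4).

Third, for noise proportional to $\tau^{-\gamma}$, we reduce the factor to $O((\log n)^{1/(\gamma+2)})$ with one report per sample, by cycling rapidly through several delays (Section 5).

Section 6 discusses other systems, and Section 7 concludes.

## 2. Estimation in multivariate processing networks: problem formulation

### 2.1 Anatomy of the network

**Dynamical system:** The state $x_t\in\mathbb R^n$ follows

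$$dx_t=Ax_t\,dt+dw_t,$$

where $w_t$ is a Wiener process with intensity $Q\succ0$ and $x_0$ is known.

**Assumption 1 (Dissipative dynamics, isotropic noise).** $A+A^T\preceq0$ and $Q=\sigma_w^2I$.

This covers random walks, diffusion on undirected graphs, and passive oscillator networks in energy coordinates. We rescale the state so that $\sigma_w=1$. Neither $\|A\|$ nor the sensor gains are assumed bounded.

**Smart sensors:** After preprocessing a sample for a time $\tau>0$, sensor $i\in\{1,\dots,N\}$ holds the report

$$z^{(i)}_t(\tau)=C_ix_t+v^{(i)}_t(\tau).$$

The noise is white and Gaussian with intensity $R_i(\tau)\succ0$, and is independent across sensors and of $w$. The information matrix of the report is $M_i(\tau)\doteq C_i^TR_i(\tau)^{-1}C_i$. Different samples are processed concurrently.

**Communication and fusion center:** The report becomes usable when the sample reaches the age

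$$L_i(\tau)\doteq\tau+\tau_{c,i}(\tau)+\tau_{f,\mathrm{tot}},$$

where $\tau_{c,i}\ge0$ is the communication delay and $\tau_{f,\mathrm{tot}}\ge0$ is the total fusion delay. No report is lost.

**Assumption 2 (Preprocessing and latency).** For some $\gamma>0$ and all $i$:

1. $M_i(\tau)$ is nondecreasing and $\tau^{-\gamma}M_i(\tau)$ is nonincreasing in the semidefinite order;
2. $\tau_{c,i}$ is nonincreasing, $\tau_{f,\mathrm{tot}}$ is constant, and $L_i$ attains its minimum $d_i$ over $[0,\infty)$ at some $\tau_i^0$.

We call an instance *standard* if its data are rational, $R_i(\tau)=b_i\tau^{-\gamma}I$, and each $\tau_{c,i}(\tau)$ equals $c_i$ or $c_i/\tau$. These are the power-law noise model and the two communication models of Ballotta et al. (2020a). They give $\tau_i^0=0$ and $\tau_i^0=\sqrt{c_i}$, respectively.

### 2.2 Optimal estimation with $K$ reports

An anytime algorithm can release intermediate results. In a *$K$-report design* $\tau=(\tau_{ij})$, sensor $i$ reports on each sample after the preprocessing times $\tau_{i1},\dots,\tau_{iK}$. We assume that reports do not delay one another, and that a report makes the less refined ones from the same sample and sensor redundant. For $K=1$ these conventions play no role.

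The information held by the fusion center on the sample of age $s$ is

$$J_\tau(s)\doteq\sum_{i=1}^N\max\{M_i(\tau_{ij}):L_i(\tau_{ij})\le s\},\qquad\max\emptyset\doteq0 .$$

We call any nondecreasing function $J$ with positive semidefinite values a *profile*. The minimum error covariance at time $t$ is $P_t[J]\doteq\Sigma(t)$, where

$$\Sigma'(u)=A\Sigma+\Sigma A^T+Q-\Sigma J(t-u)\Sigma,\qquad\Sigma(0)=0. \tag{1}$$

The matrix $P_t[J]$ is nondecreasing in $t$ and nonincreasing in $J$ (Appendix A). Let $\lambda_k[J]$ be the limit of its $k$-th largest eigenvalue as $t\to\infty$. The steady-state mean squared error is $p[J]\doteq\sum_k\lambda_k[J]$.

**Problem 1.** Find a $K$-report design that minimizes $p[J_\tau]$.

We denote the optimal value by $p_K$. For $K=1$, this is the multivariate form of Problem 1 of Ballotta et al. (2020a), with constant fusion delays.

A report usable at age $s$ was preprocessed for at most $s$, and comes from a sensor with $d_i\le s$. Hence every design satisfies

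$$J_\tau(s)\preceq J_*(s)\doteq\sum_{i:\,d_i\le s}M_i(s),$$

and $p_*\doteq p[J_*]$ is a lower bound on $p_K$ for every $K$.

## 3. Heterogeneous sensors: near-optimal preprocessing delays

The design depends on the system through one time scale. Let $T_*$ be the infimum of all $T>0$ such that

$$T^2\left[(\imath\omega I-A)^*(\imath\omega I-A)+J_*(T)\right]\succ I\qquad\text{for all }\omega\in\mathbb R. \tag{2}$$

This condition is monotone in $T$ and fails for small $T$. If it never holds, every design has infinite error by Proposition 2 below.

**Theorem 1 (Near-optimal preprocessing).** Let Assumptions 1 and 2 hold, with $T_*<\infty$. For $K\ge1$, define

$$\rho\doteq n^{\alpha/K},\qquad\theta_j\doteq\rho\,n^{-j/K}\,T_*,\qquad j=1,\dots,K. \tag{3}$$

Then every design with $\tau_{ij}-\tau_i^0\in[\theta_j,2\theta_j]$ for all $i,j$ satisfies

$$p[J_\tau]\le C_\gamma\,n^{\alpha/K}\,p_*\le C_\gamma\,n^{\alpha/K}\,p_K,$$

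where $C_\gamma$ depends only on $\gamma$. For standard instances with fixed rational $\gamma$, such a design can be computed in time polynomial in $K$ and the input length.

*Proof.* See Appendix D.

For $K=\gamma=1$ and constant communication delays, all sensors may use the same delay $T_*n^{-2/3}$, however different they are. For $n\ge2$ and $K=\lceil\log_2n\rceil$, the error is at most $2C_\gamma p_*$. Geometrically spaced runtimes are a classical device for anytime computation (Russell and Zilberstein, 1991). The theorem shows that here they only need to span a range of ratio $n$, whatever the spread of time scales in the network.

**Remark 1.** For one sensor with noise $b/\tau$, a scalar state, and no other delays, (2) reads $T_*^2(a^2+\sigma_w^2T_*/b)=1$ in the original units. With $1/4$ on the right-hand side, this is the cubic equation for the optimal delay in Ballotta et al. (2020a).

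### 3.1 Dependence of the error on delay and accuracy

Theorem 1 follows from two facts. The first identifies $T_*$ with the error in the worst direction, up to constants.

**Proposition 2 (Slowest time scale).** Under Assumptions 1 and 2,

$$T_*/3\le\lambda_1[J_*]\le28\,T_*.$$

*Proof.* See Appendix B.

Condition (2) is a quantitative Hautus test. The proof adapts the cutoff and Fourier argument for resolvent observability criteria (Burq and Zworski, 2004; Miller, 2005).

The second fact is the main technical step. It bounds each eigenvalue of the covariance when data arrive later and are less accurate.

**Proposition 3 (Spectral comparison).** Let Assumption 1 hold and let $J,J^\circ$ be profiles. Fix $k\in\{1,\dots,n\}$, $h\ge0$, $\eta\in(0,1]$, and a finite $\bar\lambda\ge\lambda_{\lceil k/4\rceil}[J^\circ]$. If

$$J(s+h)\succeq\eta J^\circ(s)\qquad\text{for }0<s\le64\bar\lambda,$$

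then

$$\lambda_k[J]\le h+1024\,\frac{\bar\lambda}{\sqrt\eta}.$$

*Proof.* See Appendix C.

Thus each eigenvalue is controlled by data whose age is at most of the order of the corresponding benchmark error. A loss of accuracy enters only through a square root, as for a scalar random walk, although $A$ and the $M_i$ need not commute.

This explains the exponent. A delay $\theta$ serves an eigenvalue of size $\bar\lambda$ within a factor of order $\rho$ when $\theta/\rho\le\bar\lambda\le\theta\rho^{2/\gamma}$, a range of ratio $\rho^{1/\alpha}$. Eigenvalues below $T_*/n$ add up to at most $T_*$. So $K$ delays suffice when $\rho^{K/\alpha}=n$.

## 4. Heterogeneous sensors: hardness of approximation

Design (3) makes no attempt to assign different roles to different sensors. Such an assignment can be much better, but finding it is intractable.

**Theorem 4 (Matching lower bounds).** Fix $K\ge1$ and a rational $\gamma>0$. There is $c=c(K,\gamma)>0$ such that the following hold for standard instances with $A=0$, vector-valued sensors with $R_i(\tau)=\tau^{-\gamma}I$, and no communication or fusion delay.

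(a) For $Q=I$, it is NP-hard to distinguish $p_K\le4n$ from $p_K>4c\,n^{1+\alpha/K}$. Unless P = NP, no polynomial-time algorithm returns a design with error at most $c\,n^{\alpha/K}p_K$ on all instances of sufficiently large dimension.

(b) For $Q=I$ and infinitely many $n$, there is an instance with a single sensor such that $p_K\ge c\,n^{\alpha/K}p_{K+1}$ and $p_{K+1}<\infty$.

(c) If $Q$ may be any positive diagonal matrix, then for every fixed $D$ it is NP-hard to approximate $p_K$ within a factor $2^{n^D}$.

*Proof.* See Appendix E.

Under Assumption 1, Theorems 1 and 4(a) place the approximation threshold of standard instances at $\Theta(n^{\alpha/K})$. For one report and noise $b_i/\tau$, it is $\Theta(n^{1/3})$.

**Remark 2.** Part (b) needs no complexity assumption. It shows that the comparison with $p_*$ in Theorem 1 has the right order, and that one additional report can gain this whole factor. Part (c) shows that the condition on $Q$ cannot simply be dropped.

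## 5. Single report: time-varying delays and homogeneous networks

Most of the benefit of multiple reports remains when the delays are spread over different samples, or over identical sensors.

**Theorem 5 (Staggered preprocessing).** Let Assumptions 1 and 2 hold, with $T_*<\infty$, $n\ge2$, and $R_i(\tau)=\tau^{-\gamma}R_i(1)$. Set $K=\lceil\log_2n\rceil$, $g=K^{1/(\gamma+2)}$, and $\tau_{ij}=\tau_i^0+g\theta_j$, with $\theta_j$ as in (3).

(a) Divide time into periods, and each period into $K$ equal slots. Let sensor $i$ report once on each sample taken in slot $j$, after preprocessing time $\tau_{ij}$. If the period is short enough, the limit superior of the mean squared error is at most $3C_\gamma g\,p_*$.

(b) Suppose that the network consists of $N\ge K$ identical sensors. Assign each of the $K$ delays permanently to at least $\lfloor N/K\rfloor$ of them. This one-report design has error at most $4C_\gamma g\,p_*$.

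*Proof.* See Appendix F.

**Remark 3.** Identical sensors with a common delay act as one sensor. For $\gamma=1$, Theorems 4(b) and 5 therefore show that the best common constant delay can be worse than staggered delays by a factor of order $(n/\log n)^{1/3}$, even in a homogeneous network.

## 6. Extensions to other systems and to sensor selection

### 6.1 Lyapunov-stable and slowly unstable systems

**Corollary 6.** Let Assumption 2 hold and let $p_*<\infty$.

(a) If $AX+XA^T\preceq0$ for some $X\succ0$, then

$$p_K\le\operatorname{cond}(X)\,\operatorname{cond}(X^{-1/2}QX^{-1/2})\,C_\gamma\rho\,p_*.$$

(b) If $Q=I$ and $A+A^T\preceq2\beta I$, where $\beta>0$ and $4\beta C_\gamma\rho\,p_*\le1$, then the design of Theorem 1 computed for $A-\beta I$ has error at most $2C_\gamma\rho\,p_*$.

*Proof.* (a) In the coordinates $X^{-1/2}x$ the dynamics are dissipative. The noise intensity lies between $qI$ and $\kappa qI$, where $q>0$ and $\kappa$ is its condition number. By (4) in Appendix A, the covariance for any profile lies between the one for $qI$ and $\kappa$ times that matrix. Apply Theorem 1 with $qI$. Returning to the original coordinates changes a ratio of traces by at most $\operatorname{cond}(X)$.

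(b) Replacing $A$ by $A-\beta I$ adds $-2\beta\Sigma$ to (1), so it does not increase $p_*$. Let $\Sigma_0$ solve (1) for $A-\beta I$ and the stated design. Since the profile is nondecreasing, Theorem 1 gives $\|\Sigma_0(u)\|\le C_\gamma\rho\,p_*\le1/(4\beta)$ for all $u\le t$. Hence $Y=2\Sigma_0$ satisfies $Y'\succeq AY+YA^T+I-YJY$. Riccati comparison gives $\Sigma\preceq Y$. ∎

### 6.2 Sensor selection and other models

When the active sensors are also to be chosen, Theorem 1 applies to each subset with its own constant fusion delay. Restricting the delays to design (3) thus loses at most $C_\gamma\rho$. Theorem 4 also applies, since discarding sensors never helps when fusion delays vanish. We give no algorithm for choosing the subset.

The upper bounds do not cover exponentially convergent preprocessing or fusion delays that depend on $\tau$. It remains open whether Theorem 4(a) holds when every sensor has a scalar output. Finally, we have not optimized the constants. The proof gives $C_1\approx4\cdot10^6$, so the bounds describe orders of growth and are not numerical guarantees for small systems.

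## 7. Conclusions

We have determined how well preprocessing delays can be optimized for dissipative systems with isotropic noise, vector-valued sensors, and constant fusion delays. For standard instances with noise $b_i/\tau$, a one-parameter design is within $O(n^{1/3})$ of the optimum, and improving this order is NP-hard. The designer gains much more by letting the network work at several latencies. With $K$ non-interfering reports the factor is $O(n^{1/(3K)})$, and with rapidly cycling delays it is $O((\log n)^{1/3})$.

## Appendix A. Minimum-energy form of the filter

We recall the least-squares form of the Kalman filter (Mortensen, 1968), with age as the independent variable. Fix $t>0$. Call $\varphi\in H^1([0,\infty);\mathbb R^n)$ *admissible* if it vanishes on $[t,\infty)$, and write $\nu\doteq\varphi'+A\varphi$. Then

$$x^TP_t[J]^{-1}x=\min_{\substack{\varphi\text{ admissible}\\ \varphi(0)=x}}\mathcal E_J(\varphi),\qquad\mathcal E_J(\varphi)\doteq\int_0^\infty\left(\nu^TQ^{-1}\nu+\varphi^TJ\varphi\right)ds. \tag{4}$$

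To verify this, put $\xi(u)=\varphi(t-u)$ and $w=\xi'-A\xi$. By (1),

$$\frac{d}{du}\,\xi^T\Sigma^{-1}\xi=w^TQ^{-1}w+\xi^TJ\xi-\left|Q^{-1/2}w-Q^{1/2}\Sigma^{-1}\xi\right|^2 .$$

The boundary term at $u=0$ vanishes, because $|\xi(u)|^2=o(u)$ and $\Sigma(u)\sim uQ$. The square vanishes for $\xi=\Sigma y$ with $y'=-(A-\Sigma J)^Ty$ and $y(t)=\Sigma(t)^{-1}x$. This proves (4), with a minimizer that is linear in $x$. The monotonicity of $P_t[J]$ in $t$ and $J$ follows.

Under Assumption 1, $\|e^{Au}\|\le1$ for $u\ge0$. Integrating $(e^{As}\varphi)'=e^{As}\nu$ gives, for $s\le s'$,

$$|\varphi(s)|\le|\varphi(s')|+\left((s'-s)\int_s^{s'}|\nu|^2\right)^{1/2}. \tag{5}$$

## Appendix B. Proof of Proposition 2

*Lower bound.* Suppose that (2) fails at $T$. Then there are $\omega\in\mathbb R$ and a unit vector $x\in\mathbb C^n$ with

$$|(\imath\omega I-A)x|^2+x^*J_*(T)x\le T^{-2}.$$

Formula (4) extends to complex paths by adding the energies of the real and imaginary parts. For $t\ge T$, the path $\varphi(s)=(1-s/T)_+e^{-\imath\omega s}x$ is admissible, and

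$$\mathcal E_{J_*}(\varphi)\le\int_0^T\frac{2+2(1-s/T)^2}{T^2}\,ds=\frac{8}{3T}.$$

Hence $\lambda_1[J_*]\ge3T/8\ge T/3$ for every $T<T_*$.

*Upper bound.* Suppose that (2) holds at $T$, and let $\varphi$ be admissible with energy $E=\mathcal E_{J_*}(\varphi)$. Let $\chi$ equal $0$ up to $T$, rise linearly to $1$ on $[T,4T]$, and equal $1$ afterwards. Apply Plancherel's theorem and (2) to $\chi\varphi$, extended by zero to $\mathbb R$. Since $J_*(s)\succeq J_*(T)$ on the support of $\chi$,

$$\frac1{T^2}\int|\chi\varphi|^2\le\int\left(|\chi\nu+\chi'\varphi|^2+\chi^2\varphi^TJ_*(T)\varphi\right)\le2E+\frac{2}{9T^2}\int_T^{4T}|\varphi|^2 .$$

Let $m$ be the mean of $|\varphi|^2$ over $[4T,7T]$. By (5), $|\varphi(s)|^2\le2m+14TE$ for all $s\le4T$. Therefore

$$\frac{3m}{T}\le2E+\frac{2}{3T}(2m+14TE),$$

which gives $m\le7TE$ and then $|\varphi(0)|^2\le28TE$. By (4), $P_t[J_*]\preceq28T\,I$ for all $t$. ∎

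## Appendix C. Proof of Proposition 3

Discarding the data younger than $h$ gives

$$P_{t+h}[J]\preceq hI+e^{Ah}P_t[J(\cdot+h)]e^{A^Th}.$$

Congruence by a contraction does not increase any ordered eigenvalue. It therefore suffices to treat $h=0$.

Set $T=64\bar\lambda$ and fix $t\ge T$. Let $\mu_1\le\dots\le\mu_n$ be the eigenvalues of $\Omega=P_t[J]^{-1}$, and write $\mu=\mu_k$. We must show that $1/\mu\le16T/\sqrt\eta$. We may assume

$$16T\mu<1. \tag{6}$$

*Step 1: a volume inequality.* Let $V$ be spanned by the first $k$ eigenvectors of $\Omega$. For $x\in V$, let $\varphi_x$ be the minimizer in (4). Define the linear map $Wx\doteq\varphi_x(T)$, and let the quadratic form $e(x)$ be the energy of $\varphi_x$ on $[0,T]$. The shifted path $\varphi_x(T+\cdot)$ is admissible and $J$ is nondecreasing, so

$$x^T\Omega x\ge e(x)+(Wx)^T\Omega\,(Wx). \tag{7}$$

By the singular value decomposition, $V$ has an orthonormal basis $x_1,\dots,x_k$ whose images $Wx_j$ are orthogonal. Put $\sigma_j=|Wx_j|$ and $e_j=e(x_j)$. Since $e_j\le\mu$, (5) and (6) give

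$$\sigma_j\ge1-\sqrt{Te_j}\ge3/4. \tag{8}$$

In this basis, write (7) as the matrix inequality $G\succeq F+G'$, where $F$ represents $e$. We have $G\preceq\mu I$ and $\det G=\prod_{j\le k}\mu_j$. Cauchy interlacing on the span of the $Wx_j$ gives $\det G'\ge\prod_{j\le k}\sigma_j^2\mu_j$. Hence

$$\prod_j\sigma_j^2\le\det\left(I-G^{-1/2}FG^{-1/2}\right)\le\exp\left(-\operatorname{tr}G^{-1}F\right)\le\exp\Big(-\sum_je_j/\mu\Big).$$

With $f_j\doteq e_j+2\mu\log\sigma_j$, this reads

$$\sum_{j=1}^kf_j\le0. \tag{9}$$

Since $\log(1-y)\ge-2y$ on $[0,1/2]$, (8) also gives, for every $j$,

$$f_j\ge e_j-4\mu\sqrt{Te_j}\ge\frac{e_j}{2}-8T\mu^2. \tag{10}$$

*Step 2: half of the directions are well observed under $J^\circ$.* Let $\Pi$ project onto the span of the $\lceil k/4\rceil-1$ leading eigenvectors of $P_t[J^\circ]$. Then $\sum_j|\Pi x_j|^2<k/4$, so at least $k/2$ indices satisfy $|\Pi x_j|^2\le1/2$. Call these indices *good*. The remaining eigenvalues of $P_t[J^\circ]$ are at most $\bar\lambda$, so a good index satisfies

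$$x_j^TP_t[J^\circ]^{-1}x_j\ge\frac1{2\bar\lambda}=\frac{32}{T}.$$

Write $\varphi=\varphi_{x_j}$, and test (4) for $J^\circ$ with the path $(1-s/T)_+\varphi(s)$. On $[0,T]$ we have $J^\circ\preceq J/\eta$ and, by (5), $|\varphi|^2\le2\sigma_j^2+2Te_j$. Thus

$$\frac{32}{T}\le\int_0^T\left(2|\nu|^2+\frac{2|\varphi|^2}{T^2}+\frac{\varphi^TJ\varphi}{\eta}\right)ds\le\frac{6e_j}{\eta}+\frac{4\sigma_j^2}{T}. \tag{11}$$

*Step 3: conclusion.* Let $j$ be good. If $\sigma_j\ge2$, then $f_j\ge2\mu\log2\ge\mu$. Otherwise (11) gives $e_j\ge2\eta/T$, and (10) gives $f_j\ge\eta/T-8T\mu^2$. Using (10) for the other indices, (9) yields

$$0\ge\frac k2\min\{\mu,\eta/T\}-8kT\mu^2 .$$

So $\min\{\mu,\eta/T\}\le16T\mu^2$. By (6) the minimum cannot be $\mu$. Hence $1/\mu\le4T/\sqrt\eta$, and letting $t\to\infty$ completes the proof. ∎

## Appendix D. Proof of Theorem 1

*Error bound.* Fix $k$ and set

$$\bar\lambda_k\doteq\max\left\{\lambda_{\lceil k/4\rceil}[J_*],\ 28T_*/n\right\}.$$

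By Proposition 2, $\bar\lambda_k/(28T_*)\in[1/n,1]$. Choose $j\in\{1,\dots,K\}$ such that this ratio lies in $[n^{-j/K},n^{(1-j)/K}]$. Since $n^{1/K}=\rho^{1+2/\gamma}$,

$$\theta_j\le\rho\bar\lambda_k/28,\qquad\bar\lambda_k/\theta_j\le28\rho^{2/\gamma}. \tag{12}$$

Communication delays are nonincreasing, so $L_i(\tau_{ij})\le d_i+2\theta_j$. By Assumption 2, for $s\le64\bar\lambda_k$,

$$J_\tau(s+2\theta_j)\succeq\sum_{i:\,d_i\le s}M_i(\theta_j)\succeq\eta J_*(s),\qquad\eta\doteq\min\left\{1,\left(\frac{\theta_j}{64\bar\lambda_k}\right)^\gamma\right\}.$$

Proposition 3 and (12) give

$$\lambda_k[J_\tau]\le2\theta_j+1024\,\bar\lambda_k\eta^{-1/2}\le\left(1+1024\cdot1792^{\gamma/2}\right)\rho\bar\lambda_k. \tag{13}$$

By Proposition 2 again, $\sum_k\bar\lambda_k\le4p_*+28T_*\le88p_*$. The bound follows with $C_\gamma=88\,(1+1024\cdot1792^{\gamma/2})$.

*Computation.* Let $\gamma$ have denominator $u$, and take $T$ to be a $u$-th power of a rational. Then $J_*(T)$ is a rational matrix. The difference between the two sides of (2) is positive definite for large $|\omega|$. So (2) holds exactly when its determinant, a polynomial in $\omega$ with rational coefficients, has no real root. Sturm's method decides this in polynomial time.

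It remains to show that $|\log T_*|$ is polynomially bounded in the input length. Evaluating (2) at $\omega=0$ gives

$$T_*\ge\min\left\{1,\left(\|A\|^2+\|J_*(1)\|\right)^{-1/2}\right\}.$$

For the upper bound, take a $u$-th power $T_1\ge\max\{1,d_1,\dots,d_N\}$ of polynomial bit length, and let $\Phi(\omega)$ be the bracket in (2) at $T_1$. The kernel of $J_*(T)$ is constant for $T\ge T_1$. Since $T_*<\infty$, we have $\Phi(\omega)\succ0$ for all $\omega$.

The minimum of $\psi=\det\Phi$ is a nonzero root of the polynomial $y\mapsto\operatorname{Res}_\omega(\psi-y,\psi')$, whose coefficients have polynomial bit length. It is therefore at least $2^{-\mathrm{poly}}$. For $|\omega|\le\|A\|+1$ we have $\|\Phi\|\le2^{\mathrm{poly}}$, hence $\Phi\succeq2^{-\mathrm{poly}}I$. For all other $\omega$ we have $\Phi\succeq I$. Thus $T_*\le2^{\mathrm{poly}}$.

Bisection now locates $T_*$ within any fixed factor greater than one, which suffices to choose rational delays in the required intervals. ∎

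## Appendix E. Proof of Theorem 4

A bipartition *splits* a set if the set meets both sides. We use the following consequence of the $7/8+\varepsilon$ hardness of set splitting.

**Theorem (Håstad, 2001).** Given a list of four-element sets $S_1,\dots,S_m$, it is NP-hard to distinguish between two cases: (YES) some bipartition of the ground set splits all of them; (NO) every bipartition leaves at least $m/10$ of them unsplit.

*Construction.* The sensors are the elements of the ground set. Fix an even integer $u$ such that $u\gamma/2$ is an integer. Let $B$ be the smallest $u$-th power of an integer with $M\doteq B^K\ge4m$, so that $M\le2^{uK+2}m$. Let $\Lambda\ge B$ also be a $u$-th power of an integer.

The state has $K+1$ *levels* $\ell=0,\dots,K$ of $M$ coordinates each, so $n=(K+1)M$. Define

$$B_\ell=B^\ell,\qquad t_\ell=\Lambda^\ell,\qquad q_\ell=B_\ell/t_\ell\le1,\qquad\varepsilon_\ell=t_\ell^{-1-\gamma/2}.$$

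The coordinates of level $\ell$ are independent random walks with intensity $q_\ell$. In particular, $Q=I$ when $\Lambda=B$. Level $\ell$ is partitioned arbitrarily into blocks of size $B_\ell$. Write the state of a block as $\sqrt{q_\ell}\,\xi$, where $\xi$ has unit intensity. The *outputs* of the block are the entries of $H_\ell\xi$, with

$$H_\ell\doteq I-(1-\varepsilon_\ell)\mathbf 1\mathbf 1^T/B_\ell .$$

This matrix has eigenvalue $\varepsilon_\ell$ along $\mathbf 1$ and eigenvalue $1$ on $\mathbf 1^\perp$.

At each level, label $4m$ outputs by the pairs $(j,v)$ with $v\in S_j$, and give the remaining outputs any of these labels. The *owners* of an output labelled $(j,v)$ are:

- the four sensors of $S_j$, if $\ell\in\{K-1,K\}$;
- the sensor $v$ alone, if $\ell\le K-2$.

Each sensor measures all the outputs it owns, with noise intensity $\tau^{-\gamma}I$. All data are rational. For any design the blocks decouple, and the profile of a block in the variable $\xi$ is

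$$J(s)=H_\ell\operatorname{diag}(r_o(s))H_\ell,\qquad r_o(s)=\sum_{v\text{ owns }o}\max\{\tau_{vj}^\gamma:\tau_{vj}\le s\},$$

where $o$ ranges over the outputs of the block.

*YES case.* Take a bipartition that splits every set. Each sensor uses all the delays $t_0,\dots,t_K$ but one: sensors on one side omit $t_K$, and those on the other omit $t_{K-1}$. Every output of level $\ell$ then has an owner that reports at $t_\ell$, and an owner that reports at $t_0=1$. Hence $J(s)\succeq H_\ell^2$ for $s\ge1$, and $J(s)\succeq t_\ell^\gamma H_\ell^2$ for $s\ge t_\ell$.

This lower bound is diagonal in an eigenbasis of $H_\ell$. A unit random walk observed with information rate $r$ from age $d$ onwards has error $d+r^{-1/2}$. The direction $\mathbf 1$ thus contributes at most $2t_\ell$, and every other direction at most $2$. The error of the block is at most $q_\ell(2t_\ell+2B_\ell)\le4B_\ell$. Summing over blocks gives $p_K\le4n$.

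*NO case.* Put $\varrho=\Lambda^\alpha$. The $K+1$ windows

$$I_\ell\doteq(\varrho t_\ell/\Lambda,\ \varrho t_\ell]$$

are disjoint. In any $K$-report design, each sensor $v$ therefore has a level $\ell(v)$ whose window contains none of its delays. Call an output of level $\ell$ *bad* if none of its owners has a delay in $I_\ell$.

Partition the sensors according to whether $\ell(v)=K$, and let $S_j$ be unsplit. If some $v\in S_j$ has $\ell(v)\le K-2$, the output $(j,v)$ of level $\ell(v)$ is bad. Otherwise $\ell(\cdot)$ is constant on $S_j$, equal to $K-1$ or to $K$, and the outputs $(j,\cdot)$ of that level are bad. So there are at least as many bad outputs as unsplit sets.

Consider a block of level $\ell$ with $b\ge1$ bad outputs. Let $\mathbf 1_{\rm bad}$ be their indicator vector, and set $\zeta=H_\ell^{-1}\mathbf 1_{\rm bad}$ and $L=\varrho t_\ell$. The component of $\zeta$ along $\mathbf 1$ gives

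$$|\zeta|^2\ge\frac{b^2}{B_\ell\varepsilon_\ell^2}.$$

For $s\le L$, every bad output has $r_o(s)\le4(\varrho t_\ell/\Lambda)^\gamma=4t_\ell^\gamma/\varrho^2$. Consequently,

$$\frac{\zeta^TJ(s)\zeta}{|\zeta|^2}\le\frac{4b\,t_\ell^\gamma}{\varrho^2}\cdot\frac{B_\ell\varepsilon_\ell^2}{b^2}=\frac{4B_\ell}{bL^2}.$$

The path $(1-s/L)_+\zeta/|\zeta|$ has energy at most

$$\frac1L+\frac{4B_\ell}{3bL}\le\frac{7B_\ell}{3bL}.$$

By (4), the error of the block is at least $q_\ell\cdot3bL/(7B_\ell)=3\varrho b/7$. Summing over blocks, every design satisfies

$$p[J_\tau]\ge\tfrac37\,\varrho\cdot\#\{\text{bad outputs}\}. \tag{14}$$

In the NO case this gives $p_K\ge3\varrho m/70\ge c'\varrho n$, where $c'>0$ depends only on $K$ and $\gamma$.

*Part (a).* Take $\Lambda=B$, so that $\varrho=(n/(K+1))^{\alpha/K}$. The two cases give the stated gap for a sufficiently small $c$, and repeating the sets makes $n$ as large as needed. Moreover, the bipartition above is computable from a design in polynomial time. By (14), a design with error below $3\varrho m/70$ yields fewer than $m/10$ unsplit sets. An algorithm with the stated ratio would produce such a design in the YES case, and so would distinguish the two cases.

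*Part (b).* Take $\Lambda=B$ and let a single sensor own all outputs. With $K$ reports a whole level is bad, so (14) gives $p_K\ge3\varrho M/7$. With the $K+1$ delays $t_0,\dots,t_K$, the calculation of the YES case gives $p_{K+1}\le4n$.

*Part (c).* We may assume that $D$ is a positive integer. Take $\Lambda=B\cdot2^{un^{D+1}}$, which has polynomial bit length. The gap $c'\Lambda^\alpha/4$ exceeds $2^{n^D}$ for large $n$. ∎

## Appendix F. Proof of Theorem 5

Let $J^{(j)}$ be the profile in which every sensor $i$ uses only $\tau_{ij}$, and let $\bar J=K^{-1}\sum_jJ^{(j)}$. Repeat the argument of Appendix D for $\bar J$, with shift $g\theta_j$ and

$$\eta=\min\left\{1,\ \frac1K\left(\frac{g\theta_j}{64\bar\lambda_k}\right)^\gamma\right\}.$$

This value is valid because $M_i(\tau)$ is proportional to $\tau^\gamma$. Since $\sqrt K\,g^{-\gamma/2}=g$, the bound (13) grows by at most the factor $g$. As $\rho\le2$, we obtain

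$$p[\bar J]\le2C_\gamma g\,p_*. \tag{15}$$

*Part (b).* Since $\lfloor N/K\rfloor\ge N/(2K)$, the profile of the design dominates $\bar J/2$. By (4), $p[\bar J/2]\le2p[\bar J]$.

*Part (a).* We use fast periodic switching, as in Le Ny et al. (2011). Let $h$ be the period, $j(u)$ the slot containing time $u$, and $L$ the largest latency in use. The covariance at time $t$ solves (1) with information matrix $J^{(j(u))}(t-u)$. For ages at least $L$, each $J^{(j)}$ equals a constant matrix $Z_j$. Let $Z$ be the mean of the $Z_j$.

By (15), $P_t[Z]$ converges to some $\bar P\succ0$. With $\bar A=A-\bar PZ$, this limit satisfies

$$\bar A\bar P+\bar P\bar A^T+I+\bar PZ\bar P=0,$$

so $\bar A$ is Hurwitz.

Up to time $t-L$, consider the suboptimal filter that applies the gain $\bar PC_i^TR_i(\tau_{ij})^{-1}$ to sensor $i$ in slot $j$. Its error covariance obeys

$$Y'=(A-\bar PZ_j)Y+Y(A-\bar PZ_j)^T+I+\bar PZ_j\bar P .$$

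Over one period this is the affine map $Y\mapsto Y+h(\bar AY+Y\bar A^T+I+\bar PZ\bar P)$, up to $O(h^2)$ in its coefficients. For small $h$ it is a contraction in a suitable norm, with fixed point $\bar P+O(h)$. Hence, for large $t$, the optimal covariance satisfies $\Sigma(t-L)\preceq\bar P+O(h)I$.

On the last $L$ time units, the information matrix is bounded, and its integral over any subinterval differs from that of $\bar J(t-u)$ by $O(h)$, uniformly in $t$. Integration by parts and Gronwall's inequality show that the solutions of the two Riccati equations, started from the same bounded matrix, differ by $O(h)$. The equation for $\bar J$, started from $\bar P$, ends at $\lim_tP_t[\bar J]$. The limit superior of the error is therefore at most $p[\bar J]+O(h)$, and (15) completes the proof. ∎
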